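# The Price of an Extra Term in Learning with Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone DNF formulas are learnable in polynomial time from membership and equivalence queries, and so are DNF formulas with $O(\log n)$ terms. Bshouty showed that monotone, and even unate, formulas remain learnable when a constant number of arbitrary terms is added. We prove that this constant cannot be replaced by $\log n$, or by any function that tends to infinity, if pseudorandom generators of constant locality and polynomial stretch exist. The learner may use arbitrary circuits as hypotheses. The same construction locates the limit of polynomial time learning for satisfy-$j$ DNF, for disjunctions of decision trees and for DNF over large alphabets.

We also study how the exponent grows with the number $s$ of added terms. For Horn formulas it is $s+O(1)$ under the same assumption, so divide and conquer is optimal there. For monotone formulas it is not optimal: we give an unconditional algorithm that learns a target with $m$ terms in time $(nm)^{O(\sqrt s\log s)}$.

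## 1 Introduction

How many arbitrary terms can be added to a monotone DNF before it stops being learnable? The divide and conquer method of Bshouty [Bs95] handles $s$ added terms by splitting the cube into about $n^s$ pieces on which the target is unate. When there is no monotone part, the same method needs only $2^s$ pieces. It therefore learns $O(\log n)$ terms on their own, but only $O(1)$ terms beside a monotone formula. One would hope to remove this difference, since monotone formulas are easy to learn with queries [A88].

We show that, under a standard cryptographic assumption, it cannot be removed. A monotone 2-DNF and a constant number of other terms can force the interesting assignments to be correct transcripts of a short computation. A constant number of further terms can then give these transcripts pseudorandom labels. The learner may know all the transcripts and query any of them, but there are more transcripts than it has time to query.

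The construction applies to several classes whose learning algorithms have a parameter in the exponent. The next section states the results and compares them with earlier work.

## 2 Results

The lower bounds assume a pseudorandom generator of constant locality and polynomial stretch. They hold for exact learning from membership and equivalence queries and for PAC-learning with membership queries. The algorithms use no assumption.

- For every function $s(n)\to\infty$, monotone DNF with $s(n)$ added terms is not learnable in polynomial time. This holds even if the monotone part is a 2-DNF that is given to the learner.

  Thus the constant number of terms allowed in [Bs93] and [Bs95] is best possible. In contrast, $s$-term DNF alone is learnable in time $\mathrm{poly}(n,2^s)$ [BR92], and even $\mathrm{poly}(n)2^{\tilde O(\sqrt s)}$ [ANPS25].

  The closest lower bounds are those of Daniely and Vardi [DV21] and of Angluin and Kharitonov [AK95]. The first shows that $\omega(1)$-term DNF is hard to learn from random examples, but its formulas are easy with queries. The second is the usual way to disable queries (see [ARSV25] for a recent use). It adds terms that verify a digital signature. Making these terms monotone in the usual way costs a nonmonotone term for each bit of the signature, and a secure signature has $\omega(\log n)$ bits. We know of no earlier representation-independent hardness result for $s=O(\log n)$.

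- For every $j(n)\to\infty$, none of the following classes is learnable in polynomial time: satisfy-$j$ DNF, disjunctions of $j$ decision trees, and conjunctions of $j$ monotone DNF formulas.

  All three are learnable for constant $j$, the first two by [BCV96, BBBKV00] and the third by [A88].

- Over $n$ variables that each take $n$ values, DNF with $\omega(\log n)$ terms is not learnable in polynomial time.

  Here $O(\log n)$ terms are learnable [BBBKV00]. So the logarithmic barrier, which [ANPS25] broke for boolean variables, is the true limit for large alphabets.

- For constant $s$, a polynomial time algorithm needs $\Omega(n^s)$ queries to learn Horn DNF with $O(n)$ terms and $s$ added terms, and $O(n^{s+3})$ queries suffice.

  The upper bound applies divide and conquer to the algorithm of [AFP92]. The lower bound shows that each added term costs a full factor of $n$.

- Monotone DNF with $s\ge2$ added terms and $m$ terms in all is exactly learnable in deterministic time $(nm)^{O(\sqrt s\log s)}$.

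  For polynomial size targets this improves the exponent $O(s)$ of [Bs93, Bs95]. It also shows, under the assumption, that an added term is cheaper beside a monotone formula than beside a Horn formula.

The lower bounds are computational, since with unlimited time the halving algorithm [L88] learns any $m$-term DNF from $O(mn)$ equivalence queries. We do not determine the exact exponent in the monotone case. Our bounds place it between $\Omega(\log\log s)$ and $O(\sqrt s\log s)$. Also, the faster algorithm does not cover unate formulas of unknown orientation.

## 3 Preliminaries

We write $[n]=\{1,\dots,n\}$, and $\sigma[v]$ for entry $v$ of a string $\sigma$. Logarithms are to base 2 unless written $\ln$.

A DNF is *monotone* if no term has a negated variable. It is *Horn* if every term has at most one negated variable, so that its complement is a Horn CNF. An *$s$-almost monotone* (*$s$-almost Horn*) DNF is the disjunction of a monotone (Horn) DNF and at most $s$ arbitrary terms, called the *added terms*. A DNF is *satisfy-$j$* if no assignment satisfies more than $j$ of its terms.

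A membership query returns the value of the target $f$ at a chosen point. An equivalence query presents a circuit $h$. It is answered by "yes" if $h\equiv f$, and otherwise by a point where the two differ. An exact learner must obtain "yes" with probability at least $2/3$, however the counterexamples are chosen. A PAC learner receives random examples from an arbitrary distribution and may ask membership queries. For the lower bounds we require only that it output, with probability at least $2/3$, a circuit of error at most $1/4$. We count a random example as a query.

The learner is given bounds on the parameters of the target. Polynomial time means polynomial in the number of variables, the alphabet size and the size of the target.

**Assumption G.** *For some constant $\tau>0$ there are maps $G:\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\tau}\rceil}$, one for each $\lambda$, in which every output bit depends on $O(1)$ input bits, and whose output on a uniform seed cannot be distinguished from a uniform string with nonnegligible advantage by polynomial size circuits.*

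This is the assumption of a pseudorandom generator in $\mathrm{NC}^0$ with polynomial stretch. The usual candidates come from [G00], and [JLS21] surveys the history. The map $G$ may also be drawn at random and shown to the distinguisher. This changes nothing below, since all our constructions take polynomial time given $G$.

We put $G$ in a convenient form. Composing a constant number of these maps gives $\lambda^3$ output bits and some constant locality $k\ge2$. There are only $2^{2^k}$ predicates on $k$ bits, so for large $\lambda$ one predicate $\pi$ is used by at least $\lambda^2$ outputs. We keep $\lambda^2$ of these outputs and index them by pairs. Then
$$G(\sigma)[i,v]=\pi\big(\sigma[\Gamma_1(i,v)],\dots,\sigma[\Gamma_k(i,v)]\big),\qquad i,v\in[\lambda],$$
for some tables $\Gamma_1,\dots,\Gamma_k:[\lambda]^2\to[\lambda]$. We write $G_i(\sigma)\in\{0,1\}^\lambda$ for row $i$ of the output.

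## 4 Techniques and Results

### 4.1 Learning a pseudorandom table

We need a pseudorandom string that is much longer than the formula that describes it. Stretching $G$ by composition does not give this, because its tables grow with its output. Instead we reuse the same tables at each level of the tree construction of Goldreich, Goldwasser and Micali [GGM86], and we stop at constant depth. Applebaum and Raykov [AR16] obtain succinct local constructions in another way, from assumptions about explicit expanders.

Fix a constant $c\ge2$. For a seed $\sigma$ and an index $w=(w_0,\dots,w_{c-1})\in[\lambda]^c$, put
$$\sigma_{c-1}=\sigma,\qquad \sigma_d=G_{w_{d+1}}(\sigma_{d+1})\quad(0\le d\le c-2),\qquad F_\sigma(w)=\sigma_0[w_0].$$
The table $F_\sigma$ has $\lambda^c$ entries. It is pseudorandom by a hybrid argument, given as Lemma A1 in the appendix.

Each entry depends on a constant number of seed bits. Call a string $p$ over $[k]$ of length at most $c-1$ a *node*, and a *leaf* if its length is $c-1$. There are $K=k^{c-1}$ leaves and $B\le2K$ nodes. Given $w$, define an *address* for each node by
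$$a_\emptyset=w_0,\qquad a_{pj}=\Gamma_j(w_{|p|+1},a_p).$$
For a node $p$ of length $d<c-1$ we have
$$\sigma_d[a_p]=\pi\big(\sigma_{d+1}[a_{p1}],\dots,\sigma_{d+1}[a_{pk}]\big).$$
Hence
$$F_\sigma(w)=\Pi\big((\sigma[a_p])_{p\text{ a leaf}}\big),\tag{1}$$
where $\Pi:\{0,1\}^K\to\{0,1\}$ is the $(c-1)$-fold composition of $\pi$. Neither $\Pi$ nor the addresses depend on $\sigma$.

An *embedding* into a domain $X$ is a pair of maps
$$\mathrm{enc}:[\lambda]^c\to X,\qquad \mathrm{dec}:X\to[\lambda]^c\cup\{0,1\},$$
computable in time $\mathrm{poly}(\lambda)$ given $G$, with $\mathrm{dec}(\mathrm{enc}(w))=w$. The points $\mathrm{enc}(w)$ are the *codewords*. For a table $Y:[\lambda]^c\to\{0,1\}$, let $f_Y(x)=Y(\mathrm{dec}(x))$ if $\mathrm{dec}(x)$ is an index, and $f_Y(x)=\mathrm{dec}(x)$ otherwise.

Anyone who holds $Y$ can answer membership queries for $f_Y$. As in [Kh93], this turns a learner into a distinguisher.

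**Lemma 1.** *Suppose Assumption G holds. Fix $c$ and an embedding for each large $\lambda$. No algorithm with running time $\mathrm{poly}(\lambda)$ learns all the functions $f_{F_\sigma}$, for all large $\lambda$, with at most $\lambda^c/6$ queries. This holds in both learning models, even if the algorithm is given $G$.*

**Proof.** Let $L=\lambda^c$. The distinguisher receives a table $Y$ and runs the learner on $f_Y$. It rejects if the learner exceeds its time or query bound. A membership query is answered by reading at most one entry of $Y$.

Consider first an exact learner. To answer an equivalence query $h$, scan the indices in a fixed order until $h(\mathrm{enc}(w))\ne Y(w)$, and return $\mathrm{enc}(w)$. Accept if and only if some scan ends without a disagreement.

If $Y=F_\sigma$, all the answers are legal, and a successful learner must eventually present a hypothesis that is correct on all codewords. So we accept with probability at least $2/3$.

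If $Y$ is uniform, each entry that a scan reads for the first time stops the scan with probability $1/2$. Each query therefore reads at most two new entries in expectation, and the whole run reads at most $L/3$ in expectation. Acceptance requires reading all $L$ entries. By Markov's inequality it has probability at most $1/3$.

For a PAC learner, draw the examples uniformly from the codewords. Accept if the final hypothesis disagrees with $Y$ on at most $L/4$ of them. If $Y=F_\sigma$, this has probability at least $2/3$. If $Y$ is uniform, at least $5L/6$ entries are unread when the hypothesis is fixed, and each of them independently disagrees with it with probability $1/2$. By the Chernoff bound we accept with probability $o(1)$.

In both cases we contradict Lemma A1. $\square$

In Sections 4.2 and 4.3 the targets have size $O(\lambda^6)$, where the hidden constant depends on $c$ and the exponent does not. A polynomial time learner therefore asks $O(\lambda^a)$ queries for some $a$ independent of $c$. Choosing $c>a$ then contradicts Lemma 1.

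### 4.2 Learning almost monotone DNF

We now write $F_\sigma$ as an almost monotone DNF. Following an idea of Kearns and Valiant [KV94], we put the intermediate values of the computation into the input. Each value is written in unary, as a block of variables with a single 1.

Monotone terms can detect two values that conflict. They cannot detect a missing value, and a learner could exploit this by erasing part of the input. One added term detects an empty block, however long the block is. Since the computation has only a constant number of values, a constant number of added terms is enough.

For each node $p$ take a block of variables $x_{p,i,v}$, $i,v\in[\lambda]$. There are $n=B\lambda^2$ variables. With the convention $w_c=1$, the codeword $\mathrm{enc}(w)$ has a single 1 in block $p$, at position
$$(i,v)=(w_{|p|+1},a_p).$$
Let $M$ be the disjunction of all products of two distinct variables that are not both 1 in any codeword. This monotone 2-DNF is computable in polynomial time from $G$ and does not depend on $\sigma$. Let
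$$E_p=\bigwedge_{i,v}\bar x_{p,i,v}$$
be the term that says that block $p$ is empty.

**Lemma 2.** *The formula $M\vee\bigvee_pE_p$ is 0 exactly on the codewords.*

**Proof.** It is 0 on the codewords by definition. Suppose it is 0 at $x$. No block is empty, and any two variables of one block form a term of $M$. So each block $p$ has exactly one 1, at some position $(i_p,v_p)$.

Any two of these variables are both 1 in some codeword. It follows that
$$i_p=i_q\ \text{ if }|p|=|q|,\qquad i_p=1\ \text{ if }p\text{ is a leaf},\qquad v_{pj}=\Gamma_j(i_p,v_p).\tag{2}$$
Let $w_0=v_\emptyset$, and let $w_{d+1}$ be the common value of $i_p$ on the nodes of length $d$. Induction on $|p|$ gives $v_p=a_p$. Hence $x=\mathrm{enc}(w)$. $\square$

The seed enters through terms of the kind used in [DV21]. For $b\in\{0,1\}^K$, indexed by the leaves, let
$$T_b=\bigwedge_{p\text{ a leaf}}\ \ \bigwedge_{v:\ \sigma[v]\ne b_p}\bar x_{p,1,v}.$$
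At $\mathrm{enc}(w)$ this term is 1 if and only if $\sigma[a_p]=b_p$ for every leaf $p$. This gives our main result.

**Result 1.** *Suppose Assumption G holds.*

*(a) For every integer $a\ge1$ there is a constant $s\le2^{2^{O(a)}}$ such that no polynomial time algorithm learns $s$-almost monotone DNF with $O(n^a)$ queries.*

*(b) If $s(n)\to\infty$, then $s(n)$-almost monotone DNF is not learnable in polynomial time.*

*Both statements hold in both learning models. They hold even if the monotone part is a 2-DNF given to the learner and the added terms contain only negated variables.*

**Proof.** Take $c=2a+1$ and consider
$$f=M\ \vee\ \bigvee_pE_p\ \vee\bigvee_{b:\ \Pi(b)=1}T_b.\tag{3}$$
The number of added terms is at most $s=B+2^K=2^{2^{O(a)}}$.

By Lemma 2, $f$ is 1 outside the codewords. By Lemma 2 and (1), $f(\mathrm{enc}(w))=F_\sigma(w)$. So $f=f_{F_\sigma}$ for the embedding in which dec sends every noncodeword to 1. A learner that is given $G$ can compute $M$. Since $n^a=O(\lambda^{2a})=o(\lambda^c)$, Lemma 1 proves (a).

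For (b), a polynomial time learner asks $O(n^a)$ queries on the formulas (3), for some $a$ independent of $c$. Let $s$ be the constant that (a) gives for this $a$. For all large $n$ we have $s(n)\ge s$, so the learner handles the formulas used in the proof of (a). This is a contradiction. $\square$

In particular, the $O(1)$ added terms in Result 3 of [Bs95] cannot be replaced by a growing number, even without the $O(\log n)$ additional nonunate variables allowed there.

### 4.3 Learning other classes with a parameter in the exponent

The function (3) has small representations of several other kinds.

**Result 2.** *Suppose Assumption G holds and $j(n)\to\infty$. The following classes are not learnable in polynomial time in either model:*

*(a) disjunctions of at most $j(n)$ decision trees;*

*(b) satisfy-$j(n)$ DNF;*

*(c) conjunctions of at most $j(n)$ monotone 2-DNF formulas.*

**Proof.** By the remark after Lemma 1, it suffices to represent $f_{F_\sigma}$, for some embedding, in size $O(n^3)=O(\lambda^6)$ and with $j$ depending only on $c$.

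(a) For each block, take a tree that scans the block, stops at the second 1, and outputs 0 if and only if it found exactly one 1. For each pair of blocks, take a tree that finds the first 1 in each, and outputs 1 if and only if both exist and form a term of $M$. Each of these trees has $O(n^2)$ leaves. By Lemma 2 their disjunction is 0 exactly on the codewords. Each $T_b$ is a tree with at most $n+1$ leaves. So (3) is a disjunction of at most $B+B^2+2^K$ trees.

(b) Replace each tree in (a) by the terms of its accepting paths. An assignment satisfies at most one term from each tree.

(c) Consider
$$\bigwedge_p(M\vee\neg E_p)\ \wedge\bigwedge_{b:\ \Pi(b)=0}(M\vee\neg T_b).$$
Each $\neg E_p$ and $\neg T_b$ is a disjunction of variables, so each factor is a monotone 2-DNF. At $\mathrm{enc}(w)$ the value is $F_\sigma(w)$. At a noncodeword $x$ the value is $M(x)$, because if $M(x)=0$ then some block is empty. So we let $\mathrm{dec}(x)=M(x)$ on the noncodewords. $\square$

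Part (a) also applies to majority votes of decision trees. A disjunction of $j$ trees is the majority of these trees and $j-1$ trees that always output 1.

Now let the variables range over an alphabet $\Sigma$, and let a term be a conjunction of conditions $x_i\in A_i$ with $A_i\subseteq\Sigma$. The complement of an $r$-term DNF is a sum of at most $2^r$ products of functions of one variable. By [BBBKV00] such a sum is exactly learnable in time $\mathrm{poly}(2^r,n,|\Sigma|)$.

**Result 3.** *Suppose Assumption G holds and $r(n)/\log n\to\infty$. Then $r(n)$-term DNF over $n$ variables and an alphabet of size $n$ is not learnable in polynomial time in either model.*

**Proof.** Let $\Sigma=[\lambda]^2$ and $n=\lambda^2$. Use one variable for each node $p$ to hold the pair $(i_p,v_p)$. The other variables are irrelevant, and dec ignores them. The pairs come from an index $w$ exactly when the equations (2) hold.

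There are $O(B^2)$ equations. Each side of an equation is a value in $[\lambda]$ that depends on at most one variable. An equation fails if and only if some bit of one side is 0 and the same bit of the other side is 1. So its failure is a disjunction of $2\lceil\log\lambda\rceil$ terms.

For each $b$ with $\Pi(b)=1$, add the term that requires $\sigma[v_p]=b_p$ at every leaf. The resulting DNF computes $f_{F_\sigma}$ for the embedding that decodes every violation of (2) to 1. For each fixed $c$ it has $O(\log n)$ terms, which is at most $r(n)$ for large $n$. The remark after Lemma 1 completes the proof. $\square$

### 4.4 Learning almost Horn DNF

In (3) we paid one added term for each intermediate value and one for each pattern $b$. Horn terms remove both costs. They can force intermediate values to be present. They can also supply the complement of a block, which makes the terms $T_b$ monotone. Added terms are then needed only to force the choice of the index, and each of them forces a choice among about $n/s$ possibilities. This matches the cost of divide and conquer.

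**Result 4.** *Let $s\ge1$ be a constant.*

*(a) The class of $s$-almost Horn DNF with at most $m$ terms is exactly learnable in polynomial time with $O((2en/s)^s\,m^2n)$ queries.*

*(b) Under Assumption G, no polynomial time algorithm learns this class with at most $\frac17(n/s)^s$ queries in either model, even for $m=4n$.*

**Proof.** (a) The algorithm of [AFP92] learns an $m$-term Horn DNF in polynomial time with $O(m^2n)$ queries. Run a copy of it on the restriction $f|_\rho$ for every partial assignment $\rho$ to at most $s$ variables. There are at most $(2en/s)^s$ copies. Discard a copy if it exceeds its time or query bound or fails to produce its next hypothesis. Suspend each remaining copy at its next equivalence query.

At a point $x$, our hypothesis uses the hypothesis of the first remaining copy whose $\rho$ agrees with $x$. If there is no such copy, it outputs 1.

This default is never wrong. If $f(x)=0$, choose in each added term a literal that $x$ falsifies, and let $\rho$ fix these variables as in $x$. Then $f|_\rho$ is a Horn DNF with at most $m$ terms, so this copy is never discarded. Every counterexample is therefore a counterexample for one copy, which we resume. Adding up the query bounds of the copies gives (a).

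(b) Take $c=3s$ and cut $w$ into $s$ triples. We use the following variables, and $\mathrm{enc}(w)$ gives each variable the truth value of its statement.

- For $l\in[s]$ and $\gamma\in[\lambda]^3$, the variable $u_{l,\gamma}$ says that triple $l$ equals $\gamma$.
- For $0\le d<c$ and $i\in[\lambda]$, the variable $z_{d,i}$ says that $w_d=i$.
- For a node $p$ and $v\in[\lambda]$, the variable $y_{p,v}$ says that $a_p=v$. We identify $y_{\emptyset,v}$ with $z_{0,v}$.
- For a leaf $p$ and $v\in[\lambda]$, the variable $y'_{p,v}$ says that $a_p\ne v$.

An implication $A\to x$, where $A$ is a product of variables, fails exactly when the Horn term $A\bar x$ is 1. We include this term for each of the implications
$$u_{l,\gamma}\to z_{d,i},\qquad z_{|p|+1,i}\,y_{p,v}\to y_{pj,\Gamma_j(i,v)},\qquad y_{p,v}\to y'_{p,v'}.$$
In the first, $d$ is a position in triple $l$ and $i$ is the corresponding entry of $\gamma$. In the second, $p$ is not a leaf. In the third, $p$ is a leaf and $v'\ne v$. We also include the monotone terms
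$$z_{d,i}z_{d,i'}\ \ (i\ne i'),\qquad y_{p,v}y_{p,v'}\ \ (v\ne v'),\qquad y_{p,v}y'_{p,v}\ \ (p\text{ a leaf}).$$
The $s$ added terms are $\bigwedge_\gamma\bar u_{l,\gamma}$ for $l\in[s]$.

All these terms are 0 on the codewords. Conversely, suppose they are all 0 at $x$. For each $l$ some $u_{l,\gamma}$ is 1. Choose one for each $l$, and let $w$ be the index they spell. The implications force every 1 of $\mathrm{enc}(w)$ to be a 1 of $x$. The monotone terms exclude any further 1 among the variables $z,y,y'$. A further 1 among the variables $u$ would force a further 1 among the variables $z$. So $x=\mathrm{enc}(w)$.

Finally, for each $b$ with $\Pi(b)=1$ include the monotone term
$$\bigwedge_{p\text{ a leaf}}\ \ \bigwedge_{v:\ \sigma[v]\ne b_p}y'_{p,v}.$$
By (1), the whole formula equals $F_\sigma(w)$ at $\mathrm{enc}(w)$, and it is 1 elsewhere.

The formula has $n=s\lambda^3+O(\lambda)$ variables and $3s\lambda^3+O(\lambda^2)$ terms, with hidden constants depending on $s$. For large $\lambda$ it has at most $4n$ terms, and $\frac17(n/s)^s\le\lambda^c/6$. Lemma 1 gives (b). $\square$

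### 4.5 Learning almost monotone DNF faster

The exponent $s$ is not needed in the monotone case. We will learn a map that shrinks every assignment to at most $2s$ of its ones, and test negated variables only against those. On so few ones, a term is well approximated by a polynomial of low degree.

The second step uses Chebyshev polynomials, as in [KS04]. Their combination with partially known terms and multiplicative updates is from [ANPS25]. The shrinking map is the new ingredient.

We identify an assignment with the set of its ones. For a term $T$, let $P_T$ and $N_T$ be its sets of unnegated and negated variables. Thus $T(x)=1$ if and only if $P_T\subseteq x$ and $N_T\cap x=\emptyset$. The target $f$ has at most $m$ terms, and at most $s$ of them have $N_T\ne\emptyset$. We may assume $m\ge s\ge2$. Let $t=\lceil\sqrt{2s}\,\rceil$, so that $t\le s$.

A *rule* is a pair $(A,i)$ with $A\subseteq[n]$, $|A|\le t$ and $i\in[n]\setminus A$. It is *sound* if every term $T$ of $f$ with $i\in N_T$ has $A\cap N_T\ne\emptyset$. The algorithm keeps a set $\Phi$ of rules. Initially $\Phi$ contains all rules, of which there are at most $n^{t+1}$. Only unsound rules will be deleted.

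Given $\Phi$, we shrink a set $x$ as follows. While the current set contains $A\cup\{i\}$ for some $(A,i)\in\Phi$, take the first such rule and remove $i$. Call the final set $R(x)$. The next lemma is a form of Bassalygo's bound for cover-free families (see [DR82]).

**Lemma 3.** *If $\Phi$ contains all sound rules, then $|R(x)|\le2s$ for every $x$.*

**Proof.** Let $R=R(x)$. For $i\in R$, let $C_i$ be the set of terms $T$ with $i\in N_T$. The union of these sets has at most $s$ members. No $C_i$ is covered by $t$ or fewer of the others, since that would give a sound rule inside $R$.

Call $i$ *private* if some member of $C_i$ lies in no other $C_{i'}$. There are at most $s$ private elements. Suppose that $i_0,\dots,i_t$ are distinct and not private. Then
$$|C_{i_q}\setminus(C_{i_0}\cup\dots\cup C_{i_{q-1}})|\ge t-q+1\qquad(0\le q\le t).$$
Otherwise we could cover $C_{i_q}$ by the $q$ earlier sets and one other set for each remaining member, using at most $t$ sets. Summing over $q$ gives $s\ge(t+1)(t+2)/2$, which contradicts $t^2\ge2s$. Hence $|R|\le s+t\le2s$. $\square$

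When shrinking turns a negative point into a positive one, membership queries find a rule to delete.

**Lemma 4.** *Given $p\subseteq z$ with $f(z)=0$ and $f(R(z)\cup p)=1$, we can find an unsound rule in $\Phi$ with at most $n$ membership queries.*

**Proof.** Let $z=z^0\supset z^1\supset\dots\supset z^r=R(z)$ be the sets that occur while shrinking $z$. Query the points $z^q\cup p$ and find $q$ with $f(z^q\cup p)=0$ and $f(z^{q+1}\cup p)=1$. Let $(A,i)$ be the rule used at this step, and let $T$ be a term satisfied by $z^{q+1}\cup p$. Adding $i$ falsifies $T$, so $i\in N_T$. Since $A\subseteq z^{q+1}$, we have $A\cap N_T=\emptyset$. The rule is unsound. $\square$

The algorithm works in *phases*, during each of which $\Phi$ is fixed. Put
$$\mu=\lceil\log 8m\rceil,\qquad \nu=\lceil\log 8s\rceil,\qquad \Lambda=(4s+1)^{t\mu}(2n+1)^{t\nu},\qquad W=m\Lambda+1,$$
and $\alpha=1+1/(4W)$. Note that $W=(nm)^{O(\sqrt s\log s)}$.

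In a phase we collect *records*. A record is a pair $(Q,S)$ of disjoint sets with $|S|\le2s$. It brings with it the *features*
$$\phi_{Q,S,U,V}(x)=[Q\subseteq x]\cdot[U\cap x=\emptyset]\cdot[V\subseteq R(x)],$$
one for each $U\subseteq S$ with $|U|\le t\mu$ and $V\subseteq[n]$ with $|V|\le t\nu$. Here brackets denote truth values. A record has at most $\Lambda$ features, and features with different subscripts are regarded as different.

A phase begins with no records and with the constant feature 1. Each feature $\phi$ has an integer counter $\kappa_\phi$, which is 0 when the feature is created. The phase repeats the following steps.

1. Ask an equivalence query with the hypothesis
$$h(x)=\Big[\sum_\phi(\alpha^{\kappa_\phi}-\alpha^{-\kappa_\phi})\,\phi(x)>0\Big].$$
Stop if the answer is "yes".

2. Suppose the counterexample is a point $y$ with $f(y)=1$. Let $S=R(y)$. Starting from $y$, remove elements outside $S$ one at a time while keeping the value of $f$ equal to 1, until none can be removed. Write the resulting set as $Q\cup S$ with $Q\cap S=\emptyset$. Add the record $(Q,S)$ if it is new. Then add $\phi(y)$ to each counter $\kappa_\phi$.

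3. Suppose the counterexample is a point $z$ with $f(z)=0$. For each record $(Q,S)$, query $f$ at $R(z)\cup(z\cap(Q\cup S))$. If some answer is 1, delete a rule by Lemma 4 and begin a new phase. Otherwise subtract $\phi(z)$ from each counter $\kappa_\phi$.

For the analysis, define the relaxed term
$$T^*(x)=[P_T\subseteq x]\cdot[N_T\cap R(x)=\emptyset].$$
Say that a term $T$ of $f$ is *recorded* by $(Q,S)$ if $Q\cup S$ satisfies $T$. In that case
$$Q\subseteq P_T\subseteq Q\cup S,\qquad N_T\cap(Q\cup S)=\emptyset.\tag{4}$$
The first inclusion holds because step 2 could have removed any element of $Q\setminus P_T$.

**Lemma 5.** *When step 2 updates the counters, $T^*(y)=1$ for some recorded term $T$. When step 3 updates them, $T^*(z)=0$ for every recorded term $T$.*

**Proof.** In step 2, the set $Q\cup S$ satisfies some term $T$, and $R(y)\subseteq Q\cup S\subseteq y$. Hence $T^*(y)=1$.

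In step 3, suppose $T$ is recorded by $(Q,S)$ and $T^*(z)=1$. By (4), the point $R(z)\cup(z\cap(Q\cup S))$ contains $P_T$ and misses $N_T$. The query at this point returns 1, and the phase ends without an update. $\square$

**Lemma 6.** *Let $T$ be recorded by $(Q,S)$. There is a linear combination $g_T$ of the features of this record, with coefficients of total absolute value at most $\Lambda$, such that:*

- *if $T^*(x)=1$, then $g_T(x)=1$;*
- *if $T^*(x)=0$, then $|g_T(x)|\le1/(8s)$;*
- *if $T^*(x)=0$ and $N_T=\emptyset$, then $|g_T(x)|\le1/(8m)$.*

**Proof.** Let $\mathcal C_t$ be the Chebyshev polynomial of degree $t$. It satisfies $|\mathcal C_t|\le1$ on $[-1,1]$ and $\mathcal C_t(1+\epsilon)\ge1+t^2\epsilon$ for $\epsilon\ge0$. Therefore
$$q(\xi)=\mathcal C_t\Big(1+\frac{1-\xi}{2s}\Big)\Big/\,\mathcal C_t\Big(1+\frac1{2s}\Big)$$
has $q(0)=1$ and $|q(\xi)|\le1/2$ for $1\le\xi\le2s$. Define
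$$g_T(x)=[Q\subseteq x]\cdot q\big(|(P_T\cap S)\setminus x|\big)^{\mu}\cdot q\big(|N_T\cap R(x)|\big)^{\nu}.$$
Both counts lie between 0 and $2s$ by Lemma 3. Since $P_T=Q\cup(P_T\cap S)$ and $m\ge s$, the three properties follow.

It remains to bound the coefficients. Let $p$ be a polynomial of degree at most $D$ with $|p|\le1$ on $\{0,\dots,2s\}$. On these points Newton's formula gives
$$p(\xi)=\sum_{r\le\min(D,2s)}\beta_r\binom\xi r,\qquad \beta_r=\sum_{i=0}^r(-1)^{r-i}\binom ri p(i),$$
so $|\beta_r|\le2^r$.

Apply this to $q^\mu$ and $q^\nu$. For the first count, $\binom\xi r$ is the sum of $[U\cap x=\emptyset]$ over the $r$-subsets $U$ of $P_T\cap S$. For the second, it is the sum of $[V\subseteq R(x)]$ over the $r$-subsets $V$ of $N_T$. Multiplying out expresses $g_T$ in the features of the record, with total absolute coefficient at most
$$\sum_{r\le t\mu}(4s)^r\cdot\sum_{r\le t\nu}(2n)^r\le\Lambda.\qquad\square$$

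**Result 5.** *For $s\ge2$, the class of $s$-almost monotone DNF with at most $m$ terms is exactly learnable from membership and equivalence queries in deterministic time $(nm)^{O(\sqrt s\log s)}$.*

**Proof.** Each phase but the last deletes an unsound rule. So there are at most $n^{t+1}+1$ phases, and Lemma 3 applies in all of them.

Consider the first $\ell$ updates of a phase. For each term $T$ recorded during this time, form $g_T$ from the first record that records it. Let $u$ be the coefficient vector of $\sum_Tg_T-\frac12$. Then $\sum_\phi|u_\phi|\le W$.

At an update on a point $x$, the sum of $u_\phi\phi(x)$ over the features that exist at that time equals
$$\sum_{T\text{ recorded so far}}g_T(x)-\frac12.$$
By Lemma 6, the terms with $T^*(x)=0$ contribute at most $m/(8m)+s/(8s)=1/4$ in absolute value. By Lemma 5, the sum is therefore at least $1/4$ if $f(x)=1$ and at most $-1/4$ if $f(x)=0$.

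A new feature has weight $\alpha^0-\alpha^0=0$, so creating it does not change the hypothesis. Thus every update is made at a point where the current hypothesis is wrong. There are at most $3^n\Lambda+1$ possible features. Apply Lemma A2, with $J$ the set of existing features that are 1 at $x$, and with $b=1$ in step 2 and $b=-1$ in step 3. It gives
$$\ell\le64W^2\ln\big(2(3^n\Lambda+1)\big).$$

This also bounds the number of records in a phase and the absolute value of every counter. So the hypothesis is a circuit of size $\mathrm{poly}(W,n^t)$, and each step takes $\mathrm{poly}(W,n^t)$ time in exact rational arithmetic. The total time is $(nm)^{O(\sqrt s\log s)}$. $\square$

## Appendix

The two lemmas here are standard. The first is the hybrid argument of [GGM86]. The second is a mistake bound for a balanced form of Littlestone's Winnow algorithm [L88].

**Lemma A1.** *Under Assumption G, for every constant $c\ge2$, polynomial size circuits distinguish the table $F_\sigma$, for uniform $\sigma$, from a uniform table with only negligible advantage.*

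**Proof.** To *expand* a list of $\lambda$-bit strings means to replace each string $\sigma'$ by the $\lambda$ rows of $G(\sigma')$. For $0\le d\le c-1$, let $H_d$ be obtained from $\lambda^d$ independent uniform strings by expanding $c-1-d$ times. Up to a fixed ordering of the entries, $H_0$ is $F_\sigma$. The table $H_{c-1}$ is uniform.

We pass from $H_d$ to $H_{d+1}$ by replacing the $\lambda^d$ outputs of $G$ in the first expansion with uniform strings, one at a time. In all there are at most $c\lambda^c$ replacements. If a circuit distinguishes $H_0$ from $H_{c-1}$ with advantage $\epsilon$, it detects one replacement with advantage at least $\epsilon/(c\lambda^c)$. The rest of that experiment can be simulated in polynomial time, which gives a distinguisher for $G$ with this advantage. Hence $\epsilon$ is negligible. $\square$

**Lemma A2.** *Let $W\ge1$ and $\alpha=1+1/(4W)$. Consider $N$ counters $\kappa_\phi$, initially 0. In each of $\ell$ steps, a set $J$ of counters and a sign $b\in\{-1,1\}$ satisfy*
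$$b\sum_{\phi\in J}(\alpha^{\kappa_\phi}-\alpha^{-\kappa_\phi})\le0,$$
*and $b$ is then added to every counter in $J$. Suppose a vector $u$ has $\sum_\phi|u_\phi|\le W$ and satisfies $b\sum_{\phi\in J}u_\phi\ge1/4$ in every step. Then $\ell\le64W^2\ln(2N)$.*

**Proof.** Let $\theta=\ln\alpha$, so that $1/(8W)\le\theta\le1/(4W)$. The potential $\Psi=\sum_\phi(\alpha^{\kappa_\phi}+\alpha^{-\kappa_\phi})$ starts at $2N$. We have
$$\alpha^{\kappa+b}+\alpha^{-\kappa-b}=(\alpha^\kappa+\alpha^{-\kappa})\cosh\theta+b\,(\alpha^\kappa-\alpha^{-\kappa})\sinh\theta.$$
Summing over $J$ shows that a step multiplies $\Psi$ by at most $\cosh\theta\le e^{\theta^2/2}$. After $\ell$ steps, therefore,
$$\max_\phi|\kappa_\phi|\le\frac{\ln(2N)}\theta+\frac{\ell\theta}2.$$
Each step raises $\sum_\phi u_\phi\kappa_\phi$ by at least $1/4$. Hence
$$\frac\ell4\le W\max_\phi|\kappa_\phi|\le8W^2\ln(2N)+\frac\ell8,$$
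and the bound follows. $\square$
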